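# Utility Maximization with Individual Jump Signals on Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-asset jump-diffusion market in which all assets are hit by the same Poisson shocks, while each trading desk reacts to a shock using only its own jump signal. We ask for which joint laws of the signals the absence of arbitrage suffices to solve the unconstrained exponential utility problem.

Join two signal values when they can occur at the same shock. We prove that every arbitrage-free market with a given signal law has an optimal strategy if and only if this graph has no infinite path, once a null set of shocks is discarded. The same condition is necessary and sufficient for every such market to have an equivalent supermartingale measure. No regularity is assumed on the signal law.

The result also determines exactly how far the Dalang–Morton–Willinger theorem extends beyond nested information. We illustrate it with discrete, Gaussian and singular signal laws.

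## 1 Introduction and Motivation

This paper determines when absence of arbitrage suffices to solve Merton's problem for an investor whose desks receive different signals about the same jumps. Jump signals were introduced by Bank and Körber [3], who solve the power utility problem for one asset. Bank and Sedrakjan [4] treat competing investors, and Abbas Turki, Dro and Kharroubi [1] treat exponential utility with bounded positions. Dro [8] considers several assets in two models. In the first, the shocks and the signal are common to all assets. In the second, each asset has its own signal and its own independent Poisson measure. In both, a shock triggers at most one signal, so the optimization can be done one signal value at a time.

We combine the common shocks of the first model with the individual signals of the second, and we remove the bounds on positions. The best position of one desk now depends on what the others may have seen. Their positions depend in turn on what the first may have seen, and so on. This is a team problem in the sense of Radner [18].

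In finite discrete time, Dalang, Morton and Willinger [6] show that absence of arbitrage alone yields a martingale measure. Kabanov and Stricker [14] extend this to restricted but nested information, and Pennanen and Perkkiö [17] obtain optimizers for general convex problems with nested information. For more general information, the results we know add hypotheses on the payoffs. Cuchiero, Klein and Teichmann [5] build a closure into the no-arbitrage condition, and existence theorems for teams such as [9] use compactness or coercivity. The difficulty is that sums of spaces of gains need not be closed [2, 21]. Rásonyi [19] recently gave a closedness criterion for semi-static trading, which covers certain cones of payoffs but not linear spaces.

Our main contribution, Theorem 5.1, is a necessary and sufficient condition on the information alone. Absence of arbitrage always yields an optimal strategy, and always yields a supermartingale measure, exactly when the signal law is carried by a set containing no infinite chain of distinct signal values in which consecutive values can occur together. To our knowledge this is new even for two integer-valued signals.

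The main step is a structure theorem for arbitrary signal laws. For atomic laws its combinatorial content is a form of Schmidt's ranking of graphs without infinite paths [22]. Our proof adapts the elimination trees of sparse matrix theory [15] to a reversible Markov kernel. The closedness argument uses the random subsequences of [13], and one colouring argument is in the spirit of [11]. For two signals, our chains are the "lightning bolts" of approximation theory [16]. Hellman and Levy [10] obtained a related structural condition for the existence of Bayesian equilibria.

Section 2 presents the model and the condition on the signals. Section 3 solves the utility problem when the signals form a hierarchy. Section 4 describes the laws that have no hierarchy, and Section 5 deduces the characterization. Section 6 gives examples.

## 2 Market model

### 2.1 Probabilistic settings

Fix a horizon $T>0$. Let $W$ be a $d$-dimensional Brownian motion with nonsingular correlation matrix $\Sigma$. Let $N$ be an independent Poisson measure with compensator $dt\otimes\nu(de)$, where $\nu$ is a finite measure on a Polish space $E$. We write $\widetilde N$ for the compensated measure, $\tau_1<\tau_2<\cdots$ for the shock times and $e_1,e_2,\dots$ for their marks, and we set $\tau_0=0$. The filtration is the completed natural one, and $\mathcal P$ is its predictable $\sigma$-field. All spaces $L^0$ carry the topology of convergence in measure.

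We use four classical theorems.

- **Kreps–Yan** (see [7]). If a closed convex cone in $L^1(\nu)$ contains $-L^1_+$ and meets $L^1_+$ only at $0$, then some bounded $\psi>0$ satisfies $\int\psi f\,d\nu\le0$ for all $f$ in the cone.
- **Komlós.** A bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. to an integrable limit.
- **Open mapping.** A continuous linear surjection between complete metrizable topological vector spaces is open.
- **Lusin–Novikov.** A Borel set with countable sections in a product of Polish spaces is a countable union of graphs of partial Borel maps.

### 2.2 The financial market

As in [8], the interest rate is zero and the risky assets satisfy
$$dS^i_t=S^i_{t-}\Big(\kappa_i\,dt+\sigma_i\,dW^i_t+\int_E\eta_i(e)\,\widetilde N(dt,de)\Big),\qquad i=1,\dots,d,$$
with $\kappa_i\in\mathbb R$, $\sigma_i>0$ and bounded Borel maps $\eta_i>-1$. Put $\sigma=\operatorname{diag}(\sigma_i)$ and $\tilde\kappa=\kappa-\int\eta\,d\nu$.

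There are $n$ desks, and asset $i$ is traded by desk $j(i)$. Desk $j$ receives the jumps of
$$G^j_t=\int_0^t\!\int_E\gamma_j(e)\,N(ds,de),$$
where $\gamma_j:E\to\mathbb R$ is Borel. The value $0$ means that no signal arrives. The *signal law* is the finite measure $\mu=\nu\circ\gamma^{-1}$ on $\mathbb R^n$, where $\gamma=(\gamma_1,\dots,\gamma_n)$. A *market with signal law $\mu$* is any choice of the above data that produces $\mu$.

### 2.3 Chains and hierarchies

A *reading* is an element of $\mathcal V=\{1,\dots,n\}\times(\mathbb R\setminus\{0\})$. The readings triggered by a signal vector $g\in\mathbb R^n$ form the set
$$\mathcal V(g)=\{(j,g_j):g_j\ne0\}.$$
A *chain* in $B\subset\mathbb R^n$ is an infinite sequence of distinct readings $v_0,v_1,\dots$ such that each pair $\{v_l,v_{l+1}\}$ lies in $\mathcal V(g)$ for some $g\in B$. We call $\mu$ **chain-free** if some Borel set of full $\mu$-measure contains no chain.

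Given a map $\theta:\mathcal V\to\mathcal V$, the *orbit* of $v$ is $\{v,\theta v,\theta^2v,\dots\}$. Two readings are *comparable* if one lies in the orbit of the other. A **hierarchy** for $\mu$ consists of a Borel map $\theta$ and a Borel *rank* $r$, with values in a countable ordinal, such that:

- **(H1)** $r(\theta v)>r(v)$ whenever $\theta v\neq v$;
- **(H2)** every orbit is finite;
- **(H3)** for $\mu$-a.e. $g$, any two readings in $\mathcal V(g)$ are comparable.

Thus, of two simultaneous readings, the one of lower rank determines a finite list containing the other. Which desk has the lower rank may vary from shock to shock.

**Lemma 2.1.** *A law that has a hierarchy is chain-free.*

*Proof.* Suppose $(v_l)$ is a chain in the set where (H3) holds. Choose $v_a$ whose orbit is shortest. We claim that $v_a$ lies in the orbit of $v_l$ for all $l\ge a$. Assume this for $l$. If $v_l$ lies in the orbit of $v_{l+1}$, it follows for $l+1$. Otherwise $v_{l+1}$ and $v_a$ both lie in the orbit of $v_l$, and it follows from the choice of $v_a$.

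Hence $r(v_l)<r(v_a)$ for all $l>a$. Repeating the argument on successive tails gives an infinite decreasing sequence of ordinals, which is impossible. ∎

## 3 Exponential utility maximization

### 3.1 Investment strategies and related wealth

The amount invested in asset $i$ is $\pi^i_t=p^i_t(\Delta G^{j(i)}_t)$, where $p^i$ is $\mathcal P\otimes\mathcal B(\mathbb R)$-measurable and $\int_0^T|p_t(0)|^2dt<\infty$ a.s. The gains that signals allow at a single shock form the space
$$\mathcal K=\Big\{\sum_{i=1}^dp^i(\gamma_{j(i)})\,\eta_i\,\mathbf 1_{\{\gamma_{j(i)}\ne0\}}\ :\ p^i\text{ Borel}\Big\}\subset L^0(\nu).$$
We call $p^i(y)$ the position in asset $i$ at the reading $(j(i),y)$.

Put $\eta^0_i=\eta_i\mathbf 1_{\{\gamma_{j(i)}=0\}}$ and $b_t=p_t(0)$, and let $k_t\in\mathcal K$ be the gain associated with $p_t$. The wealth $X=X^{x,\pi}$ starts at $x$ and satisfies
$$dX_t=b_t\cdot(\tilde\kappa\,dt+\sigma\,dW_t)+\int_E(b_t\cdot\eta^0+k_t)(e)\,N(dt,de).\tag{3.1}$$

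A strategy is *tame* if its wealth is bounded below by a constant. The market is *arbitrage-free* if $X^{0,\pi}_T\ge0$ implies $X^{0,\pi}_T=0$ for every tame $\pi$. A *supermartingale measure* is a probability equivalent to $\mathbb P$ on $\mathcal F_T$ under which every tame wealth process is a supermartingale. Its existence excludes arbitrage.

**Proposition 3.1.** *The market is arbitrage-free if and only if*
$$\mathcal K\cap L^0_+=\{0\}.\tag{NA}$$

*Proof.* A nonzero $k\in\mathcal K\cap L^0_+$ gives the arbitrage $b_t=0$, $k_t=k$.

Conversely, assume (NA), and let $X=X^{0,\pi}$ be tame with $X_T\ge0$. Let $\mathbb P'\sim\mathbb P$ be the Girsanov measure that makes $\tilde\kappa t+\sigma W_t$ a martingale and leaves $N$ unchanged. Fix $t$ and condition $\mathbb P'$ on the absence of shocks in $(t,T]$. This does not change the measure on $\mathcal F_t$, and on $[t,T]$ the process $X$ becomes a local martingale bounded below. Hence $X_t\ge0$. By right continuity, $X\ge0$ throughout.

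Suppose $X$ vanishes up to $\tau_l\wedge T$, and let $I=(\tau_l\wedge T,\tau_{l+1}\wedge T]$. The continuous $\mathbb P'$-local martingale $\int\mathbf 1_I\,b\cdot(\tilde\kappa\,dt+\sigma\,dW)$ is nonnegative and starts at zero, so it vanishes. Thus $b=0$ a.e. on $I$, and the jump of $X$ at the end of $I$ is nonnegative. By the compensation formula, $k_t\in L^0_+$ for a.e. $(t,\omega)\in I$. Then (NA) gives $k_t=0$, so that jump vanishes. Induction on $l$ gives $X=0$. ∎

### 3.2 The utility maximization problem and related static problem

Fix $\lambda>0$. Following [12], we call $\pi$ *admissible* if the variables $\exp(-\lambda X_\tau^{x,\pi})$, over stopping times $\tau\le T$, are uniformly integrable. An *optimal strategy* is one that attains
$$V_{\rm sgn}(x)=\sup_{\pi\text{ admissible}}\mathbb E\big[-\exp(-\lambda X^{x,\pi}_T)\big].$$
For $b\in\mathbb R^d$ and $k\in\mathcal K$, define
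$$J(b,k)=-\lambda\,b\cdot\tilde\kappa+\frac{\lambda^2}2\,b^\top\sigma\Sigma\sigma b+\int_E\Big(\exp\big(-\lambda(b\cdot\eta^0+k)\big)-1\Big)d\nu .$$
The infimum $J^*$ of $J$ is finite. The number $J^*/\lambda$ plays the role of the BSDE driver of [8] at the origin, but it no longer splits over signal values.

**Proposition 3.2.** *We have $V_{\rm sgn}(x)=-\exp(-\lambda x+TJ^*)$. An optimal strategy exists if and only if $J$ attains its infimum. In that case every minimizer, used at all times, is optimal.*

*Proof.* For a constant pair $(b,k)$ with $J(b,k)<\infty$, the wealth is a Lévy process and $\exp(-\lambda X_t-tJ(b,k))$ is a martingale. The strategy is therefore admissible, with expected utility $-\exp(-\lambda x+TJ(b,k))$.

For any admissible $\pi$, the semimartingale $R_t=\exp(-\lambda X_t-tJ^*)$ is of class (D), hence special. By Itô's formula its predictable finite variation part is
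$$\int_0^tR_{s-}\big(J(b_s,k_s)-J^*\big)\,ds .$$
So $R$ is a submartingale and $\mathbb E[R_T]\ge\exp(-\lambda x)$. Equality forces $J(b_t,k_t)=J^*$ for a.e. $(t,\omega)$. ∎

### 3.3 Existence of optimal strategies

Let $\mathcal G$ be a sub-$\sigma$-field on $E$. We call a subspace $\mathcal H\subset L^0(\nu)$ *$\mathcal G$-stable* if $\phi\,k_L\in\mathcal H$ for every sequence $(k_l)$ in $\mathcal H$ and all $\mathcal G$-measurable $\phi:E\to\mathbb R$ and $L:E\to\mathbb N$.

**Lemma 3.1.** *Let $\mathcal H$ be $\mathcal G$-stable, with $\mathcal H-L^0_+$ closed. Let $\zeta\in L^0$, and suppose that $\mathcal H'=\mathcal H+L^0(\mathcal G)\zeta$ meets $L^0_+$ only at $0$. Then $\mathcal H'$ is $\mathcal G$-stable and $\mathcal H'-L^0_+$ is closed.*

*Proof.* Stability is immediate. Let $f_l\to f$ a.e., where $f_l\le k_l+\phi_l\zeta$ with $k_l\in\mathcal H$ and $\phi_l\in L^0(\mathcal G)$. By stability we may pass to a $\mathcal G$-measurable random subsequence along which $\phi_l$ converges to its upper limit $\phi\in[-\infty,\infty]$.

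Put $A=\{|\phi|<\infty\}$. Closedness gives $\mathbf 1_A(f-\phi\zeta)\in\mathcal H-L^0_+$.

On $A^c$, divide by $1+|\phi_l|$ and pass to the limit. With $s=\operatorname{sign}\phi$, we obtain $k\in\mathcal H$ such that $k+s\mathbf 1_{A^c}\zeta\ge0$. This function lies in $\mathcal H'$, so it vanishes, and $\mathbf 1_{A^c}\zeta\in\mathcal H$. Therefore each $\mathbf 1_{A^c}f_l$ lies in $\mathcal H-L^0_+$, and so does $\mathbf 1_{A^c}f$. Adding the two parts gives $f\in\mathcal H'-L^0_+$. ∎

**Theorem 3.1.** *If $\mu$ has a hierarchy and (NA) holds, then $\mathcal C=\mathcal K-L^0_+$ is closed in $L^0(\nu)$.*

*Proof.* For an ordinal $\alpha$, let $\mathcal K_\alpha$ consist of the gains of positions that vanish at all readings of rank at least $\alpha$. If $r(v)<\alpha$, let $t_\alpha(v)$ be the last point of the orbit of $v$ with rank below $\alpha$.

By (H3), for a.e. $e$ all readings in $\mathcal V(\gamma(e))$ of rank below $\alpha$ have the same image under $t_\alpha$. Call this image $c_\alpha(e)$, and set $c_\alpha(e)=\dagger$ if there is no such reading. Put $\mathcal G_\alpha=\sigma(c_\alpha)$.

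For $\beta\le\alpha$, the space $\mathcal K_\beta$ is $\mathcal G_\alpha$-stable. Indeed, if $k_l$ comes from positions $p_l$, then $\Phi(c_\alpha)k_{\Lambda(c_\alpha)}$ comes from the positions $\Phi(t_\alpha v)\,p_{\Lambda(t_\alpha v)}(v)$ at readings $v$ of rank below $\beta$.

We show by induction that $\mathcal K_\alpha-L^0_+$ is closed. This is clear for $\mathcal K_0=\{0\}$.

*Successor step.* If a shock $e$ triggers a reading of rank $\alpha$, that reading is $c_{\alpha+1}(e)$. Hence
$$\mathcal K_{\alpha+1}=\mathcal K_\alpha+\sum_{i=1}^dL^0(\mathcal G_{\alpha+1})\,\zeta_i,$$
where $\zeta_i=\eta_i$ when desk $j(i)$ has a reading of rank $\alpha$, and $\zeta_i=0$ otherwise. Apply Lemma 3.1 $d$ times.

*Limit step.* The sets $E_\beta=\{r(c_\alpha)=\beta\}$ for $\beta<\alpha$, together with $\{c_\alpha=\dagger\}$, form a countable $\mathcal G_\alpha$-measurable partition. Moreover $\mathbf 1_{E_\beta}\mathcal K_\alpha\subset\mathcal K_{\beta+1}$. Let $f$ lie in the closure of $\mathcal K_\alpha-L^0_+$. Then $f\le0$ on $\{c_\alpha=\dagger\}$, and by induction $\mathbf 1_{E_\beta}f\le k_\beta$ for some $k_\beta\in\mathcal K_{\beta+1}$. Thus $f\le\sum_\beta\mathbf 1_{E_\beta}k_\beta$, and this sum lies in $\mathcal K_\alpha$ by stability.

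Finally, $\mathcal K=\mathcal K_\alpha$ for some countable $\alpha$. ∎

**Theorem 3.2.** *If $\mu$ has a hierarchy, every arbitrage-free market with signal law $\mu$ has an optimal strategy and a supermartingale measure.*

*Proof.* Let $(b_l,k_l)$ be a minimizing sequence for $J$. The integral in $J$ is at least $-\nu(E)$, so $(b_l)$ is bounded and we may assume $b_l\to b$. Since $\eta^0$ is bounded, the functions $y_l=\exp(-\lambda k_l)$ are bounded in $L^1$ and $J(b,k_l)\to J^*$. By Komlós's theorem, we may assume that their Cesàro means $\bar y_l$ converge a.e. to some $y\in L^1_+$.

Put $f=-\lambda^{-1}\log y\in(-\infty,\infty]$. Convexity gives $-\lambda^{-1}\log\bar y_l\le(k_1+\dots+k_l)/l$. Theorem 3.1 then shows that $f\wedge L\in\mathcal C$ for every integer $L$. Dividing by $L$ and letting $L\to\infty$ gives $\mathbf 1_{\{f=\infty\}}\in\mathcal C$, so $f$ is finite by (NA). Consequently $f\in\mathcal C$, that is, $f\le k^*$ for some $k^*\in\mathcal K$. Fatou's lemma gives $J(b,k^*)\le J^*$, and Proposition 3.2 yields an optimal strategy.

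Next, apply the Kreps–Yan theorem to $\mathcal C\cap L^1$ to obtain $\psi$. If $k\in\mathcal K$ is bounded below, truncation from above gives
$$\int\psi k\,d\nu\le0,\qquad\int\psi|k|\,d\nu\le2\int\psi k^-d\nu.\tag{3.2}$$
By Girsanov's theorem there is $\mathbb Q\sim\mathbb P$ under which $N$ has compensator $dt\otimes\psi\,d\nu$ and $(\tilde\kappa+\int\psi\eta^0d\nu)t+\sigma W_t$ is a martingale.

Let $X\ge-a$ be a tame wealth process. The compensation formula shows that, for a.e. $(t,\omega)$,
$$k_t^-\le a+X_{t-}+|b_t|\sup|\eta|\qquad\nu\text{-a.e.}$$
By (3.2), the process $\iint k\,dN$ has locally integrable variation and a nonincreasing $\mathbb Q$-compensator. The other terms in (3.1) add up to a $\mathbb Q$-local martingale. So $X$ is a local supermartingale bounded below, hence a supermartingale. ∎

## 4 Signal laws without a hierarchy

### 4.1 The walk on readings

Define a finite symmetric measure on $\mathcal V^2$ by
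$$\rho(F)=\int\#\big(F\cap\mathcal V(g)^2\big)\,\mu(dg).$$
If $\rho=0$, the identity map gives a hierarchy. Otherwise, normalize $\rho$ to a probability and write $\rho(dv,dw)=m(dv)P(v,dw)$. The Markov chain $\xi$ with kernel $P$ is called *the walk*. It is stationary and reversible under $m$. Null sets of readings refer to $m$, and null sets of pairs refer to $\rho$. By stationarity, the walk from a.e. starting point a.s. avoids any given null set.

We consider two obstructions.

- An **ascent** is a Borel function $h:D\to(0,\infty)$ on a non-null Borel set $D\subset\mathcal V$ such that
$$P\big(v,\{w\in D:h(w)>h(v)\}\big)>0\quad\text{for a.e. }v\in D.$$
- A **defect** is a Borel set $U\subset\mathcal V$ for which the continuous operator
$$\nabla:L^0(U,m)\to L^0(U^2,\rho),\qquad\nabla p(v,w)=p(w)-p(v),$$
has non-closed range.

**Lemma 4.1.** *Let $H\subset D'\subset\mathcal V$ be Borel, with $H$ non-null, and let $h_0:H\to\mathbb N$ be Borel. Stop the walk at the first positive time at which it lies in $H$ or outside $D'$. Let $M(v)$ be the set of integers $a$ such that the walk from $v$ stops in $H\cap\{h_0=a\}$ with positive probability. Suppose that*

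1. *$M(v)$ is finite for a.e. $v\in D'\setminus H$;*
2. *$M(v)$ contains an integer larger than $h_0(v)$ for a.e. $v\in H$.*

*Then there is an ascent.*

*Proof.* Let $D$ consist of $H$ and the points of $D'\setminus H$ at which $M$ is finite and nonempty. On $H$ put $a=h_0$ and $\ell=0$. On $D\setminus H$ put $a(v)=\max M(v)$, and let $\ell(v)\ge1$ be the least time at which the walk from $v$ stops in $H\cap\{h_0=a(v)\}$ with positive probability.

Condition on the first step. From a.e. $v\in D$, with positive probability it leads to some $w\in D$ such that either $a(w)>a(v)$, or $a(w)=a(v)$ and $\ell(w)<\ell(v)$. Hence $h=a+1/(2+\ell)$ is an ascent. ∎

### 4.2 Existence of an obstruction

**Theorem 4.1.** *If $\mu$ has no hierarchy, then it is not chain-free, and it has an ascent or a defect.*

*Proof.* Fix a Borel set $B$ of full $\mu$-measure, in which we must find a chain. By inner regularity we may take $B$ to be $\sigma$-compact. Then $\Gamma_B=\bigcup_{g\in B}\mathcal V(g)^2$ is a symmetric Borel set of full $\rho$-measure. The chains in $B$ are the infinite self-avoiding paths of the graph $\Gamma_B$.

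**Step 1: elimination of readings.** For a Borel set $D$, let $P_D(v,\cdot)$ be the sub-probability law of the first visit to $D$ at a positive time. Let $F(D)$ be the set of $v\in D$ for which this law is carried by a finite set. Along refining finite Borel partitions that separate points, a measure is carried by a finite set exactly when the number of cells it charges stays bounded. Thus $F(D)$ is Borel.

Starting from $D_0=\mathcal V$, we define decreasing sets $D_\alpha$, taking intersections at limit ordinals. Suppose $F(D_\alpha)$ is non-null. Each of its points $v$ has a neighbourhood $O$, in a fixed countable base, with $P_{D_\alpha}(v,O\setminus\{v\})=0$. So for some $O$ the set
$$I_\alpha=\{v\in F(D_\alpha)\cap O:\ P_{D_\alpha}(v,O\setminus\{v\})=0\}$$
is non-null. Put $D_{\alpha+1}=D_\alpha\setminus I_\alpha$. The sets $I_\alpha$ are disjoint and non-null, so the procedure stops at a countable ordinal $\alpha_*$. Writing $D_*=D_{\alpha_*}$, the set $F(D_*)$ is then null.

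Set $r=\alpha$ on $I_\alpha$ and $r=\alpha_*$ on $D_*$. For $v\in I_\alpha$, let $\partial v$ be the set of atoms of $P_{D_\alpha}(v,\cdot)$ other than $v$. It is finite, and its points have rank greater than $r(v)$.

Let $\theta v$ be a point of least rank in $\partial v\setminus D_*$, chosen in a Borel way by the Lusin–Novikov theorem. Put $\theta v=v$ if that set is empty or if $v\in D_*$. Then (H1) holds. By construction, $\rho$-a.e. pair $(v,w)$ satisfies
$$v\notin D_*,\quad w\ne v,\quad r(w)\ge r(v)\quad\Longrightarrow\quad w\in\partial v.\tag{4.1}$$
We claim that, for a.e. $v$ with $\theta v\neq v$,
$$\partial v\subset\{\theta v\}\cup\partial\theta v.\tag{4.2}$$

To see this, consider the two-sided stationary walk. Almost surely, whenever it is at a point $u\notin D_*$, its next visit to $D_{r(u)}$ lies in $\{u\}\cup\partial u$. Given $\xi_0=v$, reversibility makes its past and future independent walks from $v$. Let $w\in\partial v\setminus\{\theta v\}$. With positive conditional probability, the visits to $D_{r(v)}$ just before and just after time $0$ are at $\theta v$ and $w$. The points in between have rank at most $r(v)$, while $r(v)<r(\theta v)\le r(w)$. So $w$ is the next point of $D_{r(\theta v)}$ visited after $\theta v$. For a.e. $v$ this gives $w\in\partial\theta v$, proving (4.2).

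We now dispose of exceptional sets. Given a null Borel set $Z$, let $\mathcal V_0$ be the set of points from which the walk a.s. never visits $Z$, time $0$ included. It has full measure, and the walk a.s. never leaves it. Hence it is stable under $\partial$ and $\theta$. In particular, preimages of null sets under $\theta$ are null.

Choose a symmetric Borel set $\Gamma'\subset\Gamma_B$ of full measure on which (4.1) holds. Put into $Z$ the points where (4.2) fails, and those from which the first step is not a.s. an edge of $\Gamma'$. Set $\Gamma=\Gamma'\cap\mathcal V_0^2$. From every point of $\mathcal V_0$, the walk a.s. follows a path of $\Gamma$. Below we enlarge $Z$ a few times, shrinking $\mathcal V_0$ and $\Gamma$ accordingly.

If $(v,w)\in\Gamma$, $v\notin D_*$ and $r(w)\ge r(v)$, then (4.1) and (4.2) give
$$w\in\{v,\theta v,\dots,\theta^lv\}\cup\partial\theta^lv\qquad\text{for every }l\ge0.\tag{4.3}$$

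**Step 2: the case where almost every orbit is finite.** Add the points with infinite orbit to $Z$. For $v\in\mathcal V_0\setminus D_*$, let $z(v)$ be the last point of its orbit, so that $\partial z(v)\subset D_*$. By (4.3), an edge of $\Gamma$ with both ends outside $D_*$ joins comparable points, and so preserves $z$. An edge from $v\notin D_*$ into $D_*$ ends in $\partial z(v)$.

If $D_*$ were null, redefining $\theta$ as the identity off $\mathcal V_0$ would give a hierarchy. So $D_*$ is non-null. For each $l\ge1$ there is a Borel set $A_l\subset D_*$ with
$$m(A_l)+m\{v\in D_*:P_{D_*}(v,A_l)=0\}\le2^{-l}.\tag{4.4}$$
Indeed, take a finite partition of $D_*$ and retain each cell independently with probability $\varepsilon=2^{-l-1}$. The expected left side of (4.4) is at most
$$\varepsilon+\int_{D_*}(1-\varepsilon)^{q(v)}\,m(dv),$$
where $q(v)$ counts the cells charged by $P_{D_*}(v,\cdot)$. Since $F(D_*)$ is null, $q\to\infty$ a.e. as the partition is refined. This proves (4.4).

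For $w\in D_*$, let $h_0(w)$ be the largest $l$ with $w\in A_l$, or $0$ if there is no largest one. By the Borel–Cantelli lemma, a.e. $w$ lies in finitely many $A_l$, and for a.e. $v\in D_*$ the law $P_{D_*}(v,\cdot)$ charges all but finitely many $A_l$. For a.e. such $v$, that law therefore charges arbitrarily large values of $h_0$.

From $v\in\mathcal V_0\setminus D_*$, the walk can first enter $D_*$ only in the finite set $\partial z(v)$. Lemma 4.1, with $H=D_*$ and $D'=\mathcal V$, now gives an ascent $h$ on some set $D$. Add its exceptional points to $Z$. Every point of $D\cap\mathcal V_0$ then has a $\Gamma$-neighbour in $D\cap\mathcal V_0$ with larger $h$, which gives a chain in $B$. The theorem is proved in this case.

**Step 3: infinite orbits give a chain.** Suppose now that a non-null set of points have infinite orbit. For each such point, $\sup_lr(\theta^lv)$ is a limit ordinal at most $\alpha_*$. Let $\delta$ be the least value that this supremum takes on a non-null set. Add to $Z$ the points with infinite orbit and a smaller supremum. Let $U$ be the set of points of $\mathcal V_0$ with infinite orbit and supremum $\delta$.

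Every edge $(v,w)\in\Gamma$ with $r(v)\le r(w)<\delta$ joins comparable points. Otherwise (4.3) would give $w\in\partial\theta^lv\setminus D_*$ for all $l$. The orbit of $v$ would then be infinite with all ranks below $r(w)$, which we have excluded.

In particular, such edges cannot leave $U$. The walk from $v\in U$ reaches $\theta v$ with positive probability through points of rank below $r(v)$. Therefore:

> **(A)** From every $v\in U$, the walk reaches $\theta v$ before leaving $U$ with positive probability.

Fix $x\in U$ and call the points $s_l=\theta^lx$, $l\ge0$, its *spine*. Let $C_l$ be the set of points of $U$ whose orbit contains $s_l$. The spine points in $C_l$ are $s_0,\dots,s_l$. An edge of $\Gamma$ from $u\in C_l$ to $w\in U\setminus C_l$ joins comparable points, so $w$ lies in the orbit of $u$ beyond $s_l$. Thus $w$ is on the spine, and $w\in\partial s_l$ by (4.3). Therefore:

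> **(B)** A path of $\Gamma$ in $U$ that starts in $C_l$ stays in $C_l$ until its next visit to the spine. That visit lies in the finite set $\{s_0,\dots,s_l\}\cup\partial s_l$.

Draw an arrow $s_l\to s_{l'}$ if, with positive probability, the walk from $s_l$ makes its next visit to the spine at $s_{l'}$ before leaving $U$. By (B), all out-degrees are finite. By (A) and the Markov property, every spine point can be reached from $s_0$ along arrows. Let $\operatorname{dist}(s_l)$ be the least number of arrows needed.

Call a spine point *good* if it starts arbitrarily long directed paths along which $\operatorname{dist}$ increases by one at each step. Since the spine is infinite and out-degrees are finite, $s_0$ is good, and each good point has an arrow to a good point with larger $\operatorname{dist}$.

We obtain an infinite directed path of distinct spine points. Realize each arrow by a finite path of $\Gamma$ in $U$ with no interior spine point, and concatenate these pieces. By (B), every point used lies in some $C_l$, and can be interior only to pieces ending in the corresponding finite set. So each point is visited finitely often. Erasing loops gives a chain in $B$.

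**Step 4: infinite orbits give an obstruction.** Suppose that the set $U$ of Step 3 is not a defect. We construct an ascent.

The open mapping theorem applies to $\nabla$ and its range. Hence, if $\nabla f_l\to0$, there are $g_l\in\ker\nabla$ with $f_l-g_l\to0$. Encode a countable dense subset of $\ker\nabla$ as a single Borel function $\iota:U\to\mathbb R$. Then $\nabla\iota=0$, and every element of $\ker\nabla$ is a.e. a function of $\iota$. By (A), after enlarging $Z$ we have $\iota\circ\theta=\iota$ on $U$.

Let $\mathsf v,\mathsf v'$ be random points with law $m(\cdot\mid U)$ that have the same value of $\iota$ and are conditionally independent given this value. We have shown that
$$\nabla f_l\to0\quad\Longrightarrow\quad f_l(\mathsf v)-f_l(\mathsf v')\to0\text{ in probability}.\tag{4.5}$$

Take ordinals $\delta_l<\delta$ increasing to $\delta$, and let $u_l(v)$ be the first point of the orbit of $v$ with rank at least $\delta_l$. Comparable points of $U$ have the same $u_l$ for large $l$. Fix a Borel injection $\varphi:\mathcal V\to\mathbb R$. For any constants $L_l>0$, the functions $f_l=L_l\,\varphi\circ u_l$ then satisfy $\nabla f_l\to0$ a.e. Choose $L_l$ so large that
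$$\Pr\big(0<|f_l(\mathsf v)-f_l(\mathsf v')|<1\big)\le1/l.$$
Now (4.5) gives $\Pr(u_l(\mathsf v)=u_l(\mathsf v'))\to1$.

Fix $l$ for which this probability exceeds $1/2$. For a set of values $y$ of positive probability, the conditional law of $u_l(\mathsf v)$ given $\iota(\mathsf v)=y$ has an atom $x(y)$ of mass greater than $1/2$. This atom is unique, so it depends on $y$ in a Borel way. Put
$$R=\{u\in U:\ x(\iota(u))\text{ is defined and equals }u\}.$$
The set $u_l^{-1}(R)$ is non-null, so $R$ is non-null. Moreover $\iota$ is injective on $R$ and constant along orbits. Hence the orbit of a point $u\in U$ meets the spine of at most one point of $R$, namely $x(\iota(u))$.

Perform the construction of Step 3 for every $x\in R$. Let $H\supset R$ be the set of all good spine points, and put $h_0=\operatorname{dist}$ on $H$. Let $D'$ consist of the points of $U$ whose orbit meets one of these spines, except for the spine points that are not good. These objects are Borel, since they are defined by countably many Borel conditions on $u$ and $x(\iota(u))$.

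Property (B) gives the first hypothesis of Lemma 4.1. The arrows between good points give the second, since by (B) the paths realizing them have their interior points in $D'\setminus H$. So there is an ascent. ∎

## 5 Characterization of the signal laws

### 5.1 Markets built from an obstruction

We say that a market has a *free lunch* if there are a non-null set $E_+\subset E$ and gains $k_l\in\mathcal K$, each coming from bounded positions, such that
$$k_l\ge-1/l\quad\text{a.e.},\qquad k_l\to\infty\quad\text{a.e. on }E_+ .$$

**Lemma 5.1.** *A market with a free lunch has no supermartingale measure and no optimal strategy.*

*Proof.* Take $b=0$ and use $k_l$ up to and including time $\tau_1$. The resulting wealth is at least $-1/l$, and its terminal value tends to infinity on $\{\tau_1\le T,\ e_1\in E_+\}$. Fatou's lemma excludes a supermartingale measure.

If $J(b,k)<\infty$, the reverse Fatou lemma gives
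$$\limsup_lJ(b,k+k_l)\le J(b,k)-\int_{E_+}\exp\big(-\lambda(b\cdot\eta^0+k)\big)d\nu<J(b,k).$$
So $J$ has no minimizer, and Proposition 3.2 applies. ∎

**Lemma 5.2.** *Let $\eta$ be Borel, with no bounds imposed, and let the associated space $\mathcal K$ satisfy (NA). Suppose that gains $k_l$ of bounded positions satisfy $k_l^-\to0$ a.e. and $\liminf k_l\ge1$ on a non-null set $E_+$. Then dividing $\eta$ by a suitable positive function gives an arbitrage-free market with $|\eta_i|\le1/2$ and a free lunch.*

*Proof.* Pass to a subsequence such that $\sum_ll^2k_l^-<\infty$ a.e., and replace this sum by $0$ where it diverges. Divide $\eta$ by
$$\Lambda=1+2|\eta|+\sum_ll^2k_l^-.$$
This preserves (NA). The gains $lk_l/\Lambda$ are at least $-1/l$ a.e. and tend to infinity on $E_+$. ∎

**Proposition 5.1.** *The following markets exist with signal law $\mu$.*

1. *If $\mu$ has an ascent: an arbitrage-free market with one asset per desk and a free lunch.*
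2. *If $\mu$ has a defect: an arbitrage-free market with one asset per desk and no optimal strategy.*
3. *If $\mu$ has a defect: an arbitrage-free market with two assets per desk and a free lunch.*

*Proof.* The marks are
$$e=(g,j,j',a)\in\mathbb R^n\times\{1,\dots,n\}^2\times\mathbb Z,\qquad\gamma(e)=g.$$
Under $\nu$, the coordinate $g$ has marginal $\mu$, and $(j,j')$ is uniform given $g$. Except in part 2, the conditional law of $a$ is a fixed probability with full support.

Put $v=(j,g_j)$ and $w=(j',g_{j'})$. On $\mathcal V^2$, the image of $\nu$ under $(v,w)$ is $c\rho$ for a constant $c>0$. We specify $\eta$ by giving the gain as a linear expression in the positions at $v$ and $w$. The gain is zero on marks not mentioned, so $\eta^0=0$. The coefficients $\kappa,\sigma,\Sigma$ are arbitrary.

*Part 1.* Replacing $h$ by $h/(1+h)$, assume that the ascent is bounded. On $E_+=\{v,w\in D,\ h(w)>h(v)\}$, let the gain be
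$$p(w)+a\,p(v).$$
If this is a.e. nonnegative, then $p(v)=0$ a.e. on $E_+$, because $a$ ranges over $\mathbb Z$. By the definition of an ascent, $p=0$ a.e. on $D$. So the gain vanishes and (NA) holds. On the other hand, the bounded positions $p_l=\exp(lh)\mathbf 1_D$ have gains tending to infinity on $E_+$. Apply Lemma 5.2.

*Part 2.* Let $U$ be a defect. Choose $\chi$ outside the range of $\nabla$ and bounded functions $p_l$ with $\nabla p_l\to\chi$ a.e. on $U^2$. The function
$$\varepsilon=\tfrac14\exp\Big(-|\chi|-\sup_l|\chi-\nabla p_l|\Big)$$
is positive a.e. on $U^2$. When $v,w\in U$, give $a=\pm1$ the conditional probabilities $\varepsilon\exp(\pm\chi)$. Put all remaining mass on $a=0$. When $v,w\in U$ and $a=\pm1$, let the gain be $\frac a2\nabla p(v,w)$.

Both signs have positive probability, so (NA) holds. Up to an additive function of $b$, the objective $J$ equals
$$2c\int_{U^2}\varepsilon\cosh\Big(\chi-\frac\lambda2\nabla p\Big)\,d\rho .$$
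Taking $p=2p_l/\lambda$, dominated convergence shows that its infimum is $2c\int\varepsilon\,d\rho$. A minimizer would satisfy $\chi=\nabla(\lambda p/2)$, which is impossible. Apply Proposition 3.2.

*Part 3.* Keep $U$, $\chi$ and $p_l$. Call $A\subset U$ *invariant* if $\nabla\mathbf 1_A=0$ a.e. The class of invariant sets $A$ such that $\chi$ is a gradient on $A^2$ is stable under countable unions: make the sets disjoint and paste the functions. Remove from $U$ a member of this class of maximal measure. The remainder, still denoted by $U$, is non-null, and $\chi$ is a gradient on none of its non-null invariant subsets.

Write $p,q$ for the positions in the two assets of each desk. When $v,w\in U$, let the gain be
$$\begin{cases}q(v)&\text{if }a=0,\\ \pm\nabla q(v,w)&\text{if }a=\pm1,\\ \pm\big(\nabla p(v,w)-\chi(v,w)\,q(v)\big)&\text{if }a=\pm2.\end{cases}$$
A nonnegative gain forces $q(v)\ge0$, $\nabla q=0$ and $\nabla p=\chi\,q(v)$ a.e. on $U^2$. The set $U\cap\{q>0\}$ is then invariant, and $\chi=\nabla(p/q)$ on it. So it is null, the gain vanishes, and (NA) holds.

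For $q=\mathbf 1_U$ and $p=p_l$, the gains equal $1$ on the non-null set $\{a=0,\ v,w\in U\}$ and tend to zero a.e. elsewhere. Apply Lemma 5.2. ∎

### 5.2 The main result

**Theorem 5.1.** *For any finite Borel measure $\mu$ on $\mathbb R^n$, the following are equivalent.*

1. *$\mu$ is chain-free.*
2. *$\mu$ has a hierarchy.*
3. *Every arbitrage-free market with signal law $\mu$ has an optimal strategy.*
4. *Every arbitrage-free market with signal law $\mu$ has a supermartingale measure.*
5. *In every arbitrage-free market with signal law $\mu$, the cone $\mathcal K-L^0_+$ is closed.*

*The equivalence remains true if statements 3 and 5 are restricted to markets with one asset per desk, and statement 4 to markets with at most two assets per desk.*

*Proof.* Statements 1 and 2 are equivalent by Lemma 2.1 and Theorem 4.1. Statement 2 implies 3, 4 and 5 by Proposition 3.1 and Theorems 3.1 and 3.2.

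If 2 fails, Theorem 4.1 gives an ascent or a defect. Proposition 5.1 and Lemma 5.1 then refute 3 with one asset per desk, and 4 with at most two. The market refuting 3 also refutes 5, because the proof of Theorem 3.2 uses only (NA) and the closedness of $\mathcal K-L^0_+$. ∎

**Remark 5.1.** In a market with a free lunch, the strategies of Lemma 5.1 keep wealth above $x/2$ for large $l$, starting from any $x>0$. Hence every law that is not chain-free carries an arbitrage-free market with bounded jumps in which the logarithmic problem, and every power problem with exponent in $(0,1)$, has infinite value over positive wealth processes.

**Remark 5.2.** The theorem also has a discrete-time reading. Regard each pair formed by a trader and a date as a desk, whose nonvanishing signal generates the information available for that trade. Then $\mathcal K$ is the space of terminal gains, and Theorem 3.1 uses no bound on $\eta$. Nested information has the hierarchy that sends each reading to the preceding, coarser one. On standard probability spaces, Theorem 3.1 therefore contains the closedness theorem of [14], and Theorem 5.1 identifies all the information structures to which it extends. The counterexamples use one additional countably valued random variable that no desk observes.

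## 6 Illustrations

**The models of [8].** With a common signal, or with individual signals on independent Poisson measures, each $\mathcal V(g)$ has at most one element. Both models are chain-free.

**Finitely many alert levels.** Suppose that all desks but one have finitely many signal values. Two distinct readings of the same desk never occur together, so there is no chain. More generally, it suffices that there be a statistic which every desk can compute from its signal and given which all desks but one have finitely many possible values. Indeed, this statistic is constant along any chain. Such signals need not be nested.

**Overlapping partitions.** Suppose a shock has an integer size $l\ge1$, each size has positive intensity, and the signals are $\lceil l/2\rceil$ and $\lceil(l+1)/2\rceil$. This is the information structure of the electronic mail game [20]. Each desk knows the size up to two possibilities, yet the readings form a chain. Statements 3–5 of Theorem 5.1 fail.

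**Gaussian signals.** Give two desks separate copies of the signal used in the numerical section of [8]:
$$\gamma_j=\alpha\,\epsilon_0+\epsilon_j,\qquad j=1,2,$$
where $\epsilon_0,\epsilon_1,\epsilon_2$ are independent standard Gaussians. The law $\mu$ has a positive density, so $h(j,y)=\exp(y)$ is an ascent. For every signal strength $\alpha$, some arbitrage-free two-asset market with this signal law has a free lunch. Rounding both signals to integers leaves the same ascent. Reducing either signal to finitely many levels makes the law chain-free.

**Two projections of one shock.** Let $e$ be uniform on $\mathbb R/2\pi\mathbb Z$, and let
$$\gamma_1(e)=\cos e,\qquad\gamma_2(e)=\cos(e-\vartheta).$$
The marks that give the same first signal are $e$ and $-e$. Those that give the same second signal are $e$ and $2\vartheta-e$.

If $\vartheta/\pi$ is rational, these two reflections generate a finite group, so $\gamma(E)$ contains no chain. If $\vartheta/\pi$ is irrational, let $B$ have full $\mu$-measure. For a.e. $e$ the group acts freely on the orbit of $e$, and that orbit lies in $\gamma^{-1}(B)\cap\{\gamma_1\gamma_2\ne0\}$. Applying the two reflections alternately produces a chain in $B$. Thus absence of arbitrage guarantees an optimal strategy for this signal law exactly when $\vartheta/\pi$ is rational.

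## Conclusion

When desks receive individual signals about common shocks, the signal law alone decides whether absence of arbitrage is always sufficient. If the law is chain-free, every arbitrage-free market has a supermartingale measure and a time-independent optimal strategy for exponential utility. For every other law, each of these conclusions fails in some arbitrage-free market with bounded jumps.

Two questions are not settled here:

1. whether statement 4 of Theorem 5.1 can always be tested with one asset per desk, as it can when there is an ascent;
2. how the result extends to a terminal liability and to an infinite Lévy measure.
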